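\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title[Learning nested logits]{Learning a nested logit of arbitrary depth from logarithmically many slates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nested logit models on $n$ items whose nesting tree is unknown.
Recent work identifies a two-level tree from $O(\log n)$ slates fixed in advance, for parameters in general position.
We remove the restriction on the depth.
A single design of $O(\log n)$ slates identifies every tree, together with its parameters, outside a null set of parameters.
A design that allows no exceptions needs $n+O(1)$ slates.
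Randomization overcomes this barrier: for any given model, the full slate and $O(\log n)$ uniformly random slates suffice, with high probability, to recover the tree exactly and to predict choices from all slates.
The sample size and running time are polynomial in $n$ and in the inverses of the accuracy and of three conditioning parameters, whatever the depth.
The number of slates is optimal up to a constant factor, even among adaptive algorithms.
\end{abstract}

\maketitle

%---------------------------------------------------------------
\section{Introduction}

We study how many different sets of alternatives must be offered to users in order to learn a nested logit model.
The nested logit \cite{MF78, W77} is a standard extension of the multinomial logit in econometrics, transportation and revenue management; see \cite{Train}.
It arranges the items in a tree, so that the demand for a withdrawn item passes disproportionately to items close to it in the tree.
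The tree is usually supplied by the analyst.
To learn it from data, one has to vary the set of items on offer, called the \emph{slate} or \emph{assortment}.
Each slate is a separate arm of an experiment, so a platform with many users may still be able to afford only a few slates.

Benson, Kumar and Tomkins \cite{BKT} recover a tree of any depth with a quadratic number of queries to an oracle on small slates.
Yu, Ma and Zhao \cite{YMZ} recently showed that $O(\log n)$ large slates, chosen non-adaptively, identify the nests of a two-level model in general position.
Our goal is to show that $O(\log n)$ slates suffice at every depth.

We first define the model.
A \emph{tree} $T$ on $[n]=\{1,\ldots,n\}$ is a rooted tree with leaves $1,\ldots,n$ in which every internal node has at least two children.
We identify a node with its set of leaves.
A \emph{nest} is an internal node other than the root.
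A \emph{model} is a triple $(T,p,\rho)$, where $p$ is a positive probability vector on $[n]$ and $\rho_v\in(0,1)$ for each nest $v$.
We set $\rho_v=1$ for leaves and write $p(A)=\sum_{i\in A}p_i$.
For a slate $\emptyset\ne S\subseteq[n]$, define numbers $r_v(S)\in[0,1]$ by
\begin{equation}\label{eq:r}
r_{\{i\}}(S)=\mathbf 1(i\in S),\qquad
p(v)\,r_v(S)=\sum_{c\text{ child of }v}p(c)\,r_c(S)^{\rho_c}.
\end{equation}
A user who is offered $S$ starts at the root, and moves from a node $v$ to its child $c$ with probability
\begin{equation}\label{eq:step}
\frac{p(c)\,r_c(S)^{\rho_c}}{p(v)\,r_v(S)}.
\end{equation}
She chooses the leaf that she reaches.
Let $D_S$ be the law of this leaf, so that $D_{[n]}=p$.

This is the usual nested logit, parametrized by market shares instead of utilities.
If $\lambda_v$ is the dissimilarity parameter of $v$, with $\lambda_{[n]}=1$, and $I_v(S)$ is its inclusive value, then $\rho_c=\lambda_c/\lambda_v$ for a nest $c$ with parent $v$, and $r_v(S)=\exp((I_v(S)-I_v([n]))/\lambda_v)$.
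If a no-purchase option is attached to the root, our results apply to the choices conditional on a purchase.
Throughout, $n\ge3$ and $\log$ is the natural logarithm.

A \emph{design} is a collection $\mathcal S$ of slates. We ask two questions.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item \emph{Identifiability.} Say that $\mathcal S$ \emph{identifies} a model if no other model, on any tree, has the same distributions $D_S$ for all $S\in\mathcal S$. How small can $\mathcal S$ be?
\item \emph{Efficient learning.} Can the model be recovered from so few slates in polynomial time, from polynomially many observed choices?
\end{enumerate}

We begin with identifiability.
Call $\mathcal S$ \emph{separating} if $[n]\in\mathcal S$ and, for every $E\subseteq[n]$ with $2\le|E|\le5$ and every $k\in E$, some $S\in\mathcal S$ satisfies $S\cap E=E\setminus\{k\}$.
Up to complementation, this is a superimposed code \cite{KS}.

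\begin{theorem}\label{thm:id}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Let $\mathcal S$ be separating. For every tree $T$ there is a real-analytic function $Q_T(p,\rho)$, not identically zero, such that $\mathcal S$ identifies $(T,p,\rho)$ whenever $Q_T(p,\rho)\ne0$.
In particular, for every tree, $\mathcal S$ identifies almost every model on that tree.
\item There is a separating design with at most $62\log n+2$ slates. Any design for which the last conclusion of (i) holds has at least $\log_2n$ slates.
\item The smallest design that identifies every model has between $n-2$ and $n+1$ slates.
\end{enumerate}
\end{theorem}

By (iii), every small design fails on some models.
Our main result shows that a random design is nevertheless unlikely to fail on any given model.
Its sample size depends on three numbers $\alpha,\gamma,\kappa\in(0,1]$.

\begin{Assumption}\label{ass}
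We have $p_i\ge\alpha$ for each item $i$, and $\rho_v\le1-\gamma$ for each nest $v$.
Each node $c$ other than the root contains an item $\ell$ such that
\begin{equation}\label{eq:kappa}
\prod_{\text{nodes }u:\ \ell\in u\subseteq c}\rho_u\ \ge\ \kappa .
\end{equation}
\end{Assumption}

Every model satisfies this assumption for some $\alpha,\gamma,\kappa>0$.
It involves no general position: all shares may be equal, and so may all the parameters of the nests.
One can always take $\kappa=\min_v\lambda_v$.
By descending to a smallest child at each step, one can also take $\kappa=(\min_v\rho_v)^{\log_2n}$.
Thus $1/\kappa$ is polynomial in $n$ whenever the $\rho_v$ are bounded away from zero, even if the depth is of order $n$.

\begin{theorem}\label{thm:learn}
There is an absolute constant $C$ such that the following holds.
Fix a model $(T,p,\rho)$ satisfying Assumption \ref{ass}, and let $0<\delta<1/2$ and $0<\epsilon\le\gamma/3$.
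Draw $m=\lceil C\log(n/\delta)\rceil$ independent uniformly random subsets of $[n]$.
From $[n]$, and from each of these subsets that is non-empty, observe
\[
N=O\!\left(\frac{\log^2 n\,\log(n/\delta)}{\alpha^3\kappa^2\epsilon^2}\right)
\]
independent choices.
There is an algorithm which, given these data and $\alpha,\gamma,\kappa,\epsilon$, runs in time polynomial in $n,m,N$ and with probability at least $1-\delta$ returns a model $(\widehat T,\widehat p,\widehat\rho)$ with
\begin{equation}\label{eq:param}
\widehat T=T,\qquad \max_v|\widehat\rho_v-\rho_v|\le\epsilon,\qquad \max_i\left|\log\frac{\widehat p_i}{p_i}\right|\le\epsilon .
\end{equation}
In that case, if $T$ has depth $d$, the choice probabilities $\widehat D_S$ of the returned model satisfy
\begin{equation}\label{eq:pred}
\left|\log\frac{\widehat D_S(i)}{D_S(i)}\right|\le2d^2\Big(2+\log\frac1\alpha\Big)\epsilon
\qquad\text{for every slate $S$ and every }i\in S.
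\end{equation}
If the exact distributions on the same slates are given, the model is recovered exactly with probability at least $1-\delta$, without knowledge of $\alpha,\gamma,\kappa$.
\end{theorem}

The number of slates depends only on $n$ and $\delta$.
For example, if the shares are of order $1/n$ and the $\lambda_v$ are bounded away from zero, then $\widetilde O(n^3/\gamma^2)$ choices from $O(\log n)$ slates recover the tree.
Proposition \ref{prop:lower} shows that $\Omega(\log n)$ slates are necessary even for adaptive algorithms.

The paper makes three contributions.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item We reduce the recognition of siblings, at any height in the tree, to the solvability of a linear system in two unknowns. This gives a logarithmic design for all depths.
\item We determine the role of general position. It cannot be avoided by a fixed design of fewer than $n-2$ slates, and it is not needed for a random design of logarithmic size.
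\item We give a form of the sibling test in which estimation errors do not propagate between levels. This keeps the sample size polynomial for deep trees.
\end{enumerate}

We now mention related work and the sources of our tools.
Nesting structures are characterized axiomatically in \cite{KT} and fitted by mixed-integer programming in \cite{ABJ}, and global optimization of the likelihood is studied in \cite{PM}.
The log-linear identities of Lemma \ref{lem:inv} are a form of the share inversion of Berry \cite{Berry} and Verboven \cite{Verb}.
Finding nests by comparing the shares on a slate with those on the full slate is the approach of \cite{YMZ}, and merging siblings from the bottom up is that of \cite{BKT}.
Tang \cite{Tang} reduced the generic identifiability of a mixture of two multinomial logits to the non-vanishing of eliminants of small systems, attached to pairs of items and built from the full and leave-one-out slates.
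Section \ref{sc3} uses this technique for pairs of subtrees.
Section \ref{sc4} combines a small-ball estimate with a VC bound, as in \cite{Men}, and works along paths of logarithmic length, as is done in phylogenetics \cite{ESSW}.

Section \ref{sc2} collects the basic identities and compares our results with earlier ones.
Section \ref{sc3} proves Theorem \ref{thm:id}, and Section \ref{sc4} proves Theorem \ref{thm:learn}.
Section \ref{sc5} lists open problems.

%---------------------------------------------------------------
\section{Preliminaries and comparison with existing results}\label{sc2}

Fix a model $(T,p,\rho)$.
A \emph{refinement} of $T$ is a tree containing all the nodes of $T$.
We give its new nodes the parameter $\rho=1$.
By \eqref{eq:r}--\eqref{eq:step}, inserting or deleting an internal node with $\rho=1$ changes neither $D_S$ nor the other $r_v$.
So every refinement describes the same choice probabilities.
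The word \emph{nest} always refers to $T$ itself.

A \emph{block} is a union of at least one, but not all, of the children of an internal node of $T$.
For a block $b$, this node is denoted by $\pi(b)$.
It is the smallest node of $T$ that strictly contains $b$.
Every node other than the root is a block.
If a block $b$ is not a node of $T$, we set $\rho_b=1$ and define $r_b$ by inserting $b$ in $T$.
A block and a node of $T$ are always disjoint or comparable under inclusion.
Two disjoint blocks $b,b'$ are \emph{siblings} if $\pi(b)=\pi(b')$.

\begin{lemma}\label{lem:blocks}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item If $b,b'$ are siblings, then $a=b\cup b'$ is a block or equals $[n]$, and
\begin{equation}\label{eq:merge}
p(a)\,r_a=p(b)\,r_b^{\rho_b}+p(b')\,r_{b'}^{\rho_{b'}}.
\end{equation}
\item Every partition of $[n]$ into blocks contains two siblings.
\item A binary tree on $[n]$ whose non-root nodes are blocks is a refinement of $T$.
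\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by grouping terms in \eqref{eq:r}.

For (ii), choose a part $b$ with $\pi(b)$ minimal under inclusion, and a part $b'$ that meets $\pi(b)\setminus b$.
Since $b'$ is disjoint from $b$, it does not contain $\pi(b)$.
Hence $b'\subsetneq\pi(b)$ and $\pi(b')\subseteq\pi(b)$.
Minimality gives equality.

For (iii), let $v$ be an internal node of $T$, and let $a$ be the smallest node of the binary tree containing $v$.
Then $v$ meets both children of $a$ and is contained in neither.
As they are blocks, $v$ contains both, and so $v=a$.
\end{proof}

For a set $A$ that meets $S$, and a node or block $v$ that meets $S$, put
\[
\beta_A(S)=\log\frac{D_S(A)}{p(A)},\qquad y_v(S)=-\log r_v(S)\in[0,\infty).
\]
We often omit the argument $S$.
The \emph{log-boost} $\beta_A$ can be read off from $D_S$ and $D_{[n]}$, whereas $y_v$ depends on unknown parameters.
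Note that $y_v(S)=0$ if and only if $v\subseteq S$.

\begin{lemma}\label{lem:inv}
If $c$ is a child of $v$ in a refinement of $T$, and $c$ meets $S$, then
\begin{equation}\label{eq:edge}
\beta_c-\beta_v=y_v-\rho_cy_c .
\end{equation}
If a block $b$ meets $S$, then
\begin{equation}\label{eq:path}
\beta_b+\rho_by_b=y_{[n]}+\sum_{\text{nests }u\supsetneq b}(1-\rho_u)y_u .
\end{equation}
In particular, $D_S(i)\ge p_i$ for $i\in S$.
\end{lemma}

\begin{proof}
The ratio $D_S(c)/D_S(v)$ equals \eqref{eq:step}, and taking logarithms gives \eqref{eq:edge}.
To get \eqref{eq:path}, insert $b$ in $T$, sum \eqref{eq:edge} along the path from the root to $b$, and use $\beta_{[n]}=0$.
For $b=\{i\}$ we have $y_b=0$, so $\beta_b\ge0$.
\end{proof}

For disjoint blocks $b,b'$ and slates that meet both, define
\begin{equation}\label{eq:F}
F_{b,b'}=(\beta_b+\rho_by_b)-(\beta_{b'}+\rho_{b'}y_{b'}).
\end{equation}

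\begin{lemma}\label{lem:F}
If $b,b'$ are siblings, then $F_{b,b'}=0$.
Otherwise, after exchanging $b$ and $b'$ if necessary, $\pi(b)$ is a nest disjoint from $b'$, and
\begin{equation}\label{eq:Fpm}
F_{b,b'}=\sum_{u\in U}(1-\rho_u)y_u-\sum_{u\in U'}(1-\rho_u)y_u .
\end{equation}
Here $U$ is a set of nests containing $\pi(b)$, with $\pi(b)\in U$, and $U'$ is a set of nests that contain $b'$ and are disjoint from $\pi(b)$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:path} depends only on $\pi(b)$, which proves the first claim.
If $b'\subseteq\pi(b)$ and $b\subseteq\pi(b')$, then each of $\pi(b),\pi(b')$ contains the other, so $b,b'$ are siblings.
For non-siblings we may therefore assume $b'\not\subseteq\pi(b)$.
Then $\pi(b)$ is not the root.
It is not contained in $b'$ either, so it is disjoint from $b'$.

Subtract the two instances of \eqref{eq:path}.
The nests containing both blocks cancel.
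What remains is \eqref{eq:Fpm}, where $U$ consists of the nests that strictly contain $b$ and do not contain $b'$, and $U'$ is defined symmetrically.
A nest in $U'$ contains $b'$ but not $b$.
It is therefore not comparable with $\pi(b)$, and so is disjoint from it.
\end{proof}

Next we bound the effect of withdrawing one item.
Given $\ell\in S$, write $\nabla f=f(S\setminus\{\ell\})-f(S)$.

\begin{lemma}\label{lem:remove}
Consider a refinement of $T$, an item $\ell\in S$, and a node $v$ that meets $S\setminus\{\ell\}$.
If $\ell\notin v$, then $\nabla y_v=0$.
If $\ell$ lies in the child $c$ of $v$, then
\begin{equation}\label{eq:low}
\nabla y_v\ \ge\ p_\ell\prod_{u:\ \ell\in u\subseteq c}\rho_u .
\end{equation}
If moreover $c$ meets $S\setminus\{\ell\}$, then
\begin{equation}\label{eq:up}
\nabla y_v\le\rho_c\nabla y_c .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $r_v(S)$ depends only on $S\cap v$.
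Let $\Delta_u=p(u)\,(r_u(S)-r_u(S\setminus\{\ell\}))\ge0$, so that $\Delta_{\{\ell\}}=p_\ell$.
For $0<\rho\le1$, the derivative of $x^\rho$ on $(0,1]$ is at least $\rho$.
So \eqref{eq:r} gives $\Delta_w\ge\rho_u\Delta_u$ whenever $u$ is a child of $w$ and $\ell\in u$.
The derivative of $\log x$ on $(0,1]$ is at least $1$, so $\nabla y_v\ge\Delta_v/p(v)\ge\Delta_v$.
Together these prove \eqref{eq:low}.

In the sum \eqref{eq:r} for $v$, only the term of $c$ changes when $\ell$ is withdrawn.
Thus \eqref{eq:up} follows from $(z+x)/(z+x')\le x/x'$, which holds for $z\ge0$ and $x\ge x'>0$.
\end{proof}

We will also need the $\epsilon$-net theorem.

\begin{theorem}[\cite{BEHW, HW}]\label{thm:net}
There is an absolute constant $C_0$ with the following property.
Let $\mathcal R$ be a family of events of VC dimension at most $k$ in a finite probability space, and let $\nu,\delta\in(0,1/2)$.
Draw at least $C_0\nu^{-1}(k\log(1/\nu)+\log(1/\delta))$ independent points.
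With probability at least $1-\delta$, every event in $\mathcal R$ of probability at least $\nu$ contains one of these points.
\end{theorem}

We can now explain why deep trees differ from the two-level trees of \cite{YMZ}.
By \eqref{eq:path}, two offered items with the same parent have the same boost.
With two levels, it is therefore enough to compare the boosts of single items, and general position rules out accidental ties.
In a deep tree, the boosts of two items are forced to be equal only when every nest that contains exactly one of them is offered in full.
A slate that omits half of the items at random is very unlikely to contain a large nest in full.
Ties then reveal little about the upper levels, and we replace them by linear relations among the boosts of whole subtrees.
The multi-level model is described in an appendix of \cite{YMZ}, but we know of no earlier logarithmic bound that holds for all depths.
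The quadratic lower bound of \cite{BKT} concerns their oracle and does not apply to large slates.

Two levels already force a logarithmic number of slates.
We include the counting argument for completeness.

\begin{proposition}\label{prop:lower}
Let $n\ge4$. Suppose that a randomized adaptive algorithm receives the exact distribution $D_S$ for at most $m$ slates, and finds the tree of every model with probability at least $1/2$.
Then $m\ge\frac12\log_2n-2$.
\end{proposition}

\begin{proof}
Let $k=\lfloor n/2\rfloor$.
Take $p$ uniform, and let the nests be the pairs of a uniformly random perfect matching of $[2k]$, each with $\rho=1/2$.
There are at least $k!\ge(k/e)^k$ matchings.
For a given $S$, the distribution $D_S$ is determined by which items of $S\cap[2k]$ have their partner in $S$.
So each query has at most $2^{2k}$ answers, and for each value of its random seed the algorithm has at most $2^{2km}$ outputs.
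Hence $2^{2km}\ge\frac12(k/e)^k$.
The claim follows since $k\ge\max(2,2n/5)$.
\end{proof}

%---------------------------------------------------------------
\section{Identifiability from a fixed design}\label{sc3}

Let $\mathcal S$ be a design containing $[n]$.
To two disjoint blocks $b,b'$ we attach the following linear system in the unknowns $x,x'$:
\begin{equation}\label{eq:system}
\beta_b(S)+x\,y_b(S)=\beta_{b'}(S)+x'\,y_{b'}(S)\qquad\text{for all $S\in\mathcal S$ meeting $b$ and $b'$.}
\end{equation}
If $b$ is a leaf, then $y_b=0$ on these slates and we fix $x=1$; likewise for $b'$.
By \eqref{eq:F}, the system is equivalent to
\begin{equation}\label{eq:system2}
(x-\rho_b)\,y_b-(x'-\rho_{b'})\,y_{b'}+F_{b,b'}=0 .
\end{equation}
Let $G_{b,b'}$ be the matrix with one row for each slate in \eqref{eq:system} and the following columns: $y_b$ if $|b|\ge2$, $y_{b'}$ if $|b'|\ge2$, and $F_{b,b'}$ if $b,b'$ are not siblings.
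Define
\[
Q_T(p,\rho)=\prod_{\{b,b'\}}\det\big(G_{b,b'}^{\top}G_{b,b'}\big),
\]
where the product is over all pairs of disjoint blocks and an empty determinant equals $1$.
If $v$ meets $S$, then $r_v(S)$ is a positive real-analytic function of $(p,\rho)$.
So $Q_T$ is real-analytic on the parameter space of $T$, which is connected.

\begin{lemma}\label{lem:criterion}
Assume that $Q_T(p,\rho)\ne0$. Then:
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item The system \eqref{eq:system} is solvable if and only if $b,b'$ are siblings, and its only solution is then $(\rho_b,\rho_{b'})$.
\item The design $\mathcal S$ identifies $(T,p,\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The columns of each $G_{b,b'}$ are linearly independent.
So (i) follows from \eqref{eq:system2} and the first claim of Lemma \ref{lem:F}.

For (ii), let $(\widetilde T,\widetilde p,\widetilde\rho)$ be any model with the same distributions on $\mathcal S$.
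Then $\widetilde p=p$, and the two models have the same log-boosts on $\mathcal S$.
Let $B$ be a binary refinement of $\widetilde T$, with $\widetilde\rho=1$ on its new nodes.
We show, by induction from the leaves, that each node $a$ of $B$ is a block of $T$ or equals $[n]$, and that $\widetilde r_a=r_a$ on $\mathcal S$.

This is clear for leaves.
Let $a$ have children $b,b'$ for which the claim holds.
Apply \eqref{eq:edge} in the second model to both children.
As $\widetilde y_b=y_b$ and $\widetilde y_{b'}=y_{b'}$, we find that $(\widetilde\rho_b,\widetilde\rho_{b'})$ solves \eqref{eq:system}.
By (i), the blocks $b,b'$ are siblings in $T$, and $(\widetilde\rho_b,\widetilde\rho_{b'})=(\rho_b,\rho_{b'})$.
Lemma \ref{lem:blocks}(i) now gives the claim for $a$.

By Lemma \ref{lem:blocks}(iii), $B$ is also a refinement of $T$.
The induction showed that $\widetilde\rho=\rho$ on all its non-root nodes.
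Both $T$ and $\widetilde T$ are obtained from $B$ by deleting the internal non-root nodes with parameter $1$.
So the two models coincide.
\end{proof}

The lemma also gives a reconstruction procedure.
Start from the partition into singletons, and repeatedly merge two parts for which \eqref{eq:system} is solvable.
Such a pair exists by Lemma \ref{lem:blocks}(ii), and \eqref{eq:merge} gives the values of $y$ for the merged block.
In all, $O(n^2)$ systems in two unknowns are solved.

\begin{proof}[Proof of Theorem \ref{thm:id}]
(i) A finite product of non-zero analytic functions on a connected domain is non-zero, and its zero set is null.
So it suffices to find, for each pair of disjoint blocks $b,b'$, one parameter at which $G_{b,b'}$ has independent columns.
We may assume that it has at least one column.

If $b,b'$ are not siblings, order them as in Lemma \ref{lem:F}.
Choose $i\in b$ and $i'\in b'$, and one further item for each column that is present:
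\[
j\in b\setminus\{i\}\ \text{ for }y_b,\qquad
j'\in b'\setminus\{i'\}\ \text{ for }y_{b'},\qquad
\ell\in\pi(b)\setminus b\ \text{ for }F_{b,b'} .
\]
These items are distinct and form a set $E$ with $|E|\le5$.
For $k\in E\setminus\{i,i'\}$, choose $S_k\in\mathcal S$ with $S_k\cap E=E\setminus\{k\}$.
Each $S_k$ contains $i$ and $i'$, so it indexes a row of $G_{b,b'}$.

Suppose first that $S_k=[n]\setminus\{k\}$ for each $k$.
For a node or block $u$ containing $i$ or $i'$, the value $y_u(S_k)$ is then positive if $k\in u$ and zero otherwise.
By \eqref{eq:Fpm}, the selected rows have the pattern
\begin{equation}\label{eq:pattern}
\begin{array}{c|ccc}
 & y_b & y_{b'} & F_{b,b'}\\ \hline
S_j & + & 0 & *\\
S_{j'} & 0 & + & *\\
S_\ell & 0 & 0 & +
\end{array}
\end{equation}
where an absent column is deleted together with its row.
This square matrix is invertible for all parameters.

In the remaining case, $E\ne[n]$.
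Fix $\rho$.
Let $p$ spread mass $1-\zeta$ uniformly on $E$ and mass $\zeta$ uniformly on its complement, and let $\zeta\to0$.
By induction in \eqref{eq:r}, $r_u(S)$ converges for every node or block $u$ that meets $E$.
The limit obeys the same recursion with the children disjoint from $E$ omitted, because their contributions are at most $\zeta$.
Hence the limit is $1$ if $u\cap E\subseteq S$, and it lies in $(0,1)$ if $S$ contains some but not all of $u\cap E$.
Every $u$ that occurs in $G_{b,b'}$ contains $i$ or $i'$.
So the selected rows converge to a finite matrix with the pattern \eqref{eq:pattern}, and they form an invertible matrix for small $\zeta$.

\smallskip
(ii) The design consisting of $[n]$ and the $n$ slates $[n]\setminus\{k\}$ is separating, which settles $n\le4$.
For $n\ge5$, it suffices to meet the requirement for sets $E$ of size five.
Draw $m=\lceil62\log n\rceil$ random sets, including each item independently with probability $4/5$.
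There are fewer than $n^5$ pairs $(E,k)$, and each is missed with probability $(1-4^4/5^5)^m<n^{-5}$.
So some outcome misses none of them. Add $[n]$ to it and discard any empty set.

For the lower bound, let $\chi_i\in\{0,1\}^{\mathcal S}$ record which slates contain $i$.
If $|\mathcal S|<\log_2n$, then $\chi_i=\chi_j$ for some $i\ne j$.
In the tree whose only nest is $\{i,j\}$, we then have $r_{\{i,j\}}\in\{0,1\}$ on $\mathcal S$.
So every model on this tree agrees on $\mathcal S$ with the model that has the same $p$ and no nest.

\smallskip
(iii) For the design consisting of $[n]$ and all the slates $[n]\setminus\{k\}$, the pattern \eqref{eq:pattern} shows that $Q_T$ never vanishes.
So $n+1$ slates identify every model.

Now let $|\mathcal S|\le n-3$.
By the argument in (ii), we may assume that the $\chi_i$ are distinct.
The vectors $\chi_1,\ldots,\chi_{n-1}$ are affinely dependent.
Hence there are disjoint sets $A,A'\subseteq[n-1]$ and positive weights $q_i$ such that
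\[
q(A)=q(A')=1,\qquad q(A\cap S)=q(A'\cap S)=:r(S)\quad\text{for all }S\in\mathcal S.
\]
No vertex of a cube is a convex combination of other vertices, so $|A|,|A'|\ge2$.
Take $p$ proportional to $q$ on $A\cup A'$.
Compare the model with the two nests $A,A'$ to the model with the single nest $A\cup A'$, where all nests have $\rho=1/2$.
For $S\in\mathcal S$, each of these three nests $v$ has $r_v(S)=r(S)$.
In both models, $D_S(i)$ is therefore proportional to $p_i\,r(S)^{-1/2}$ for $i\in S\cap(A\cup A')$, and to $p_i$ for the other $i\in S$.
The two models have different trees and agree on $\mathcal S$.
\end{proof}

%---------------------------------------------------------------
\section{Learning from random slates}\label{sc4}

In this section, Assumption \ref{ass} is in force.
The procedure of Section \ref{sc3} computes $y_b$ from parameters found at earlier steps.
With noisy data, its error could be multiplied at every level.
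We avoid this by passing only sets from one step to the next, and no numerical estimates.
Each test fits afresh the parameters along one short path below each of the two blocks.
It then has $O(\log n)$ unknowns instead of two, and we show that $O(\log n)$ slates still suffice.

We first fix a refinement that does not depend on the data.
Start from the partition into singletons, and repeatedly merge the first pair of siblings, where pairs are ordered lexicographically by the smallest items of their two parts.
By Lemma \ref{lem:blocks}, this \emph{ideal run} produces a binary refinement $T^*$ of $T$.
Each non-root node $c$ of $T^*$ contains an item $\ell$ satisfying \eqref{eq:kappa} in $T^*$.
Indeed, one may use the item given by Assumption \ref{ass} for any child of $\pi(c)$ in $T$ that is contained in $c$, since the new nodes have $\rho=1$.

Let $b$ be a non-root node of $T^*$.
Descend from $b$ to a leaf, always moving to the smaller child and breaking ties by the smallest item.
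This gives the \emph{chain}
\[
\{i\}=b_0\subset b_1\subset\cdots\subset b_L=b,\qquad L\le\log_2|b|.
\]
For slates containing $i$, and for $1\le j\le L$, set
\begin{equation}\label{eq:g}
g_j=\beta_{b_{j-1}}-\beta_{b_j}=y_{b_j}-\rho_{b_{j-1}}y_{b_{j-1}},
\qquad t_j=\prod_{k=j}^L\rho_{b_k}.
\end{equation}
The second expression for $g_j$ is \eqref{eq:edge}.
Since $y_{b_0}=0$, the sum $\sum_jt_jg_j$ telescopes to $\rho_by_b$.
Note also that $0<t_1\le\cdots\le t_L=\rho_b\le1$.

Let $b'$ be a node of $T^*$ disjoint from $b$, and define $i',L',g'_j,t'_j$ in the same way.
For $S\supseteq\{i,i'\}$ and $(x,x')\in\mathbb R^{L}\times\mathbb R^{L'}$, define the \emph{residual}
\begin{equation}\label{eq:R}
R_S(x,x')=\Big(\beta_b+\sum_{j=1}^Lx_jg_j\Big)-\Big(\beta_{b'}+\sum_{j=1}^{L'}x'_jg'_j\Big).
\end{equation}
It is an affine function of $(x,x')$ whose coefficients are differences of log-boosts.
By \eqref{eq:F},
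\begin{equation}\label{eq:R2}
R_S(x,x')=\sum_{j=1}^L(x_j-t_j)g_j-\sum_{j=1}^{L'}(x'_j-t'_j)g'_j+F_{b,b'} .
\end{equation}
The next lemma is the main estimate.
It says that one random slate exposes a wrong pair, or a wrong parameter vector, with constant probability.

\begin{lemma}\label{lem:small}
Define
\[
\omega(x,x')=
\begin{cases}
\alpha\kappa\gamma & \text{if $b,b'$ are not siblings},\\[3pt]
\dfrac{\alpha\kappa}{\log_2n}\,\big\|(x,x')-(t,t')\big\|_\infty & \text{if $b,b'$ are siblings}.
\end{cases}
\]
If $S$ is a uniformly random subset of $[n]$, then for every $(x,x')$,
\[
\mathbb P\Big(i,i'\in S\ \text{ and }\ |R_S(x,x')|\ge\tfrac12\omega(x,x')\Big)\ge\tfrac18 .
\]
\end{lemma}

\begin{proof}
We may assume that $\omega=\omega(x,x')>0$.
We will find an item $\ell\notin\{i,i'\}$, independent of $S$, such that
\begin{equation}\label{eq:flip}
|\nabla R|=|R_{S\setminus\{\ell\}}(x,x')-R_S(x,x')|\ge\omega\qquad\text{for all }S\supseteq\{i,i',\ell\}.
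\end{equation}
This suffices.
The sets containing $i$ and $i'$ have total probability $1/4$ and split into pairs $\{S,S\setminus\{\ell\}\}$.
By \eqref{eq:flip}, at least one member of each pair has $|R|\ge\omega/2$.

Suppose that $b,b'$ are not siblings, and order them as in Lemma \ref{lem:F}.
Take a child $c$ of $\pi(b)$ in $T$ that is disjoint from $b$, and take $\ell\in c$ satisfying \eqref{eq:kappa}.
The item $\ell$ lies outside $b$, outside $b'$, and outside every nest in $U'$.
So \eqref{eq:g}, \eqref{eq:R2}, \eqref{eq:Fpm} and Lemma \ref{lem:remove} give
\[
\nabla R=\sum_{u\in U}(1-\rho_u)\nabla y_u\ \ge\ (1-\rho_{\pi(b)})\nabla y_{\pi(b)}\ \ge\ \gamma\alpha\kappa .
\]

Now suppose that $b,b'$ are siblings, so that $F_{b,b'}=0$.
Let $\tau=x-t$.
By symmetry, we may assume that $\|\tau\|_\infty=\|(x,x')-(t,t')\|_\infty>0$.
Put $M_k=\max_{j\ge k}|\tau_j|$ for $1\le k\le L$, and $M_{L+1}=0$.
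The differences $M_k-M_{k+1}$ sum to $\|\tau\|_\infty$.
So there is a $k$ with
\[
M_k-M_{k+1}\ge\|\tau\|_\infty/L>0,
\]
and for this $k$ we have $|\tau_k|=M_k$.
The set $b_k\setminus b_{k-1}$ is a child of $b_k$ in $T^*$.
Take an item $\ell$ in it satisfying \eqref{eq:kappa}.

We apply Lemma \ref{lem:remove} in $T^*$ to \eqref{eq:g}.
All the $\nabla g'_j$ vanish, and so do the $\nabla g_j$ with $j<k$.
Moreover, $\nabla g_k=\nabla y_{b_k}\ge\alpha\kappa$.
For $j>k$, \eqref{eq:up} gives
\[
0\le-\nabla g_j=\rho_{b_{j-1}}\nabla y_{b_{j-1}}-\nabla y_{b_j}\le\nabla y_{b_{j-1}}-\nabla y_{b_j}.
\]
Summing over $j>k$, we obtain $\sum_{j>k}|\nabla g_j|\le\nabla y_{b_k}$.
Therefore
\[
|\nabla R|\ \ge\ M_k\nabla y_{b_k}-M_{k+1}\sum_{j>k}|\nabla g_j|\ \ge\ (M_k-M_{k+1})\,\alpha\kappa\ \ge\ \omega .
\qedhere
\]
\end{proof}

Let $S_1,\ldots,S_m$ be the random sets of Theorem \ref{thm:learn}.
Let $\mathcal S(b,b')$ consist of those that contain both $i$ and $i'$.

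\begin{lemma}\label{lem:uniform}
If the absolute constant $C$ is large enough, then with probability at least $1-\delta/2$,
\begin{equation}\label{eq:uniform}
\max_{S\in\mathcal S(b,b')}|R_S(x,x')|\ge\tfrac12\omega(x,x')
\end{equation}
holds simultaneously for all disjoint nodes $b,b'$ of $T^*$ and all $(x,x')$.
\end{lemma}

\begin{proof}
Fix $b,b'$.
For $S\supseteq\{i,i'\}$, let
\[
\phi(S)=(\beta_b-\beta_{b'},\,g_1,\ldots,g_L,\,g'_1,\ldots,g'_{L'})\in\mathbb R^{L+L'+1}.
\]
Let $\mathcal R$ be the family of events $\{S: i,i'\in S,\ \phi(S)\in H\}$, where $H$ ranges over closed half-spaces.
Since $|b|\,|b'|\le n^2/4$, its VC dimension is at most $L+L'+2\le2\log_2n$.

For each $(x,x')$, the two events $\{i,i'\in S,\ \pm R_S(x,x')\ge\omega(x,x')/2\}$ belong to $\mathcal R$.
By Lemma \ref{lem:small}, one of them has probability at least $1/16$.
Apply Theorem \ref{thm:net} with $\nu=1/16$ and failure probability $\delta/(4n^2)$.
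It gives \eqref{eq:uniform} for this pair and all $(x,x')$, provided that $C$ is large enough.
The tree $T^*$ is not random and has fewer than $2n^2$ pairs of nodes, so a union bound completes the proof.
\end{proof}

We now describe the algorithm. Set
\[
\eta=\frac{\alpha\kappa\epsilon}{8\log_2n},\qquad
N=\left\lceil\frac{192}{\alpha\eta^2}\log\frac{4n(m+1)}{\delta}\right\rceil .
\]
Let $\overline D_S$ be the empirical distribution of the $N$ choices from $S$, and put $\widehat p=\overline D_{[n]}$.
Let $\widehat\beta_A(S)$ be $\log(\overline D_S(A)/\widehat p(A))$, rounded to a rational number with error at most $\eta/2$.
The algorithm stops with failure if one of the required logarithms is undefined, or if no pair passes in Step 2.

\begin{enumerate}[label=\emph{Step \arabic*.},itemsep=3pt,leftmargin=4.2em]
\item Start from the partition of $[n]$ into singletons. Each part carries the binary tree of the merges that formed it, and hence a chain.
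\item For each pair of parts $b,b'$, form $\widehat R_S$ by using $\widehat\beta$ in \eqref{eq:R}, and solve the linear program
\[
\min\Big\{\max_{S\in\mathcal S(b,b')}|\widehat R_S(x,x')|\ :\
\begin{array}{l}0\le x_1\le\cdots\le x_L\le1,\\ 0\le x'_1\le\cdots\le x'_{L'}\le1\end{array}\Big\}.
\]
The pair \emph{passes} if the value is at most $2\eta$.
\item Merge the first pair that passes. For a minimizer $(x,x')$, record $\overline\rho_b=x_L$ if $|b|\ge2$, and $\overline\rho_{b'}=x'_{L'}$ if $|b'|\ge2$. If more than one part remains, return to Step 2.
\item From the resulting binary tree, delete the internal non-root nodes $v$ with $\overline\rho_v>1-\gamma/2$. Return the remaining tree $\widehat T$, the vector $\widehat p$, and $\widehat\rho_v=\max(\overline\rho_v,\epsilon)$ for its nests.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
The value of $N$ has the stated order.
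At most $2n-1$ parts ever occur.
So the algorithm solves $O(n^2)$ distinct linear programs, each with $O(\log n)$ variables and $O(m)$ constraints, and it runs in polynomial time.

\emph{Sampling error.}
Condition on the slates.
By Lemma \ref{lem:inv}, $D_S(i)\ge\alpha$ for $i\in S$.
The multiplicative Chernoff bound gives
\[
\mathbb P\big(|\overline D_S(i)/D_S(i)-1|>\eta/8\big)\le2e^{-N\alpha\eta^2/192}\le\frac{\delta}{2n(m+1)} .
\]
So with probability at least $1-\delta/2$, we have $|\log(\overline D_S(i)/D_S(i))|\le\eta/4$ for all offered slates $S$ and all $i\in S$.
This bound is preserved by summing probabilities over a set of items.
Hence $|\widehat\beta_A(S)-\beta_A(S)|\le\eta$ for every $A$ that meets $S$.
The last inequality in \eqref{eq:param} also follows.
From now on we assume this event and that of Lemma \ref{lem:uniform}.

With $x_0=0$ and $x_{L+1}=1$, we have
\[
\beta_b+\sum_{j=1}^Lx_jg_j=\sum_{j=0}^L(x_{j+1}-x_j)\,\beta_{b_j}.
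\]
For feasible $x$, this is a convex combination.
The same holds for $b'$, and so
\begin{equation}\label{eq:noise}
|\widehat R_S(x,x')-R_S(x,x')|\le2\eta\qquad\text{for all feasible }(x,x').
\end{equation}

\emph{Correctness of the tests.}
Let $b,b'$ be disjoint nodes of $T^*$, with their chains in $T^*$.
If they are not siblings, then \eqref{eq:uniform} and \eqref{eq:noise} show that the value of the program is at least $\alpha\kappa\gamma/2-2\eta$.
This exceeds $2\eta$, because $\eta\le\alpha\kappa\gamma/24$.
So the pair does not pass.

If they are siblings, then $(t,t')$ is feasible and $R_S(t,t')=0$ by \eqref{eq:R2}.
So the pair passes, by \eqref{eq:noise}.
Any minimizer $(x,x')$ then satisfies $|R_S(x,x')|\le4\eta$ on $\mathcal S(b,b')$, and \eqref{eq:uniform} gives
\begin{equation}\label{eq:acc}
\|(x,x')-(t,t')\|_\infty\le\frac{8\eta\log_2n}{\alpha\kappa}=\epsilon .
\end{equation}

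\emph{Recovery of the model.}
Suppose that the merges made so far agree with the ideal run.
Then the current parts, with their chains, are those of $T^*$.
Exactly the sibling pairs pass, so the next merge also agrees with the ideal run.
By induction, the algorithm builds $T^*$.

Since $t_L=\rho_b$, \eqref{eq:acc} gives $|\overline\rho_v-\rho_v|\le\epsilon\le\gamma/3$ for each internal non-root node $v$ of $T^*$.
Thus $\overline\rho_v\le1-2\gamma/3$ if $v$ is a nest of $T$, and $\overline\rho_v\ge1-\gamma/3$ otherwise.
Step 4 therefore returns $\widehat T=T$.
If $\overline\rho_v<\epsilon$, then $0<\rho_v<2\epsilon$, so replacing $\overline\rho_v$ by $\epsilon$ keeps the error at most $\epsilon$.
This proves \eqref{eq:param}.

\emph{Prediction.}
Fix any slate $S$, and put $\Lambda=2+\log(1/\alpha)$.
As $r^\rho\ge r$ on $[0,1]$, induction in \eqref{eq:r} gives $r_v(S)\ge p(v\cap S)/p(v)$.
Hence $y_v\le\log(1/\alpha)$ whenever $v$ meets $S$.
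For such $v$, let $e_v=|\widehat y_v-y_v|$, where $\widehat y_v$ is computed in the returned model.
We have $e_v=0$ at leaves.
At an internal node,
\[
y_v=-\log\sum_{c}\frac{p(c)}{p(v)}\,e^{-\rho_cy_c},
\]
where $c$ ranges over the children that meet $S$.
Comparing the two models term by term gives
\[
e_v\le2\epsilon+\max_c|\widehat\rho_c\widehat y_c-\rho_cy_c|\le\Lambda\epsilon+\max_ce_c .
\]
So $e_v\le d\Lambda\epsilon$.
By \eqref{eq:path}, for $i\in S$,
\[
\log D_S(i)=\log p_i+y_{[n]}+\sum_{\text{nests }u\ni i}(1-\rho_u)y_u ,
\]
and at most $d$ terms involve $y$.
The error in $\log D_S(i)$ is therefore at most
$\epsilon+d\,(d\Lambda\epsilon+\epsilon\log(1/\alpha))\le2d^2\Lambda\epsilon$.
This is \eqref{eq:pred}.

\emph{Exact distributions.}
Run the algorithm with the true log-boosts and $\eta=0$.
In Step 4, delete the nodes with $\overline\rho_v=1$ and return $\widehat\rho=\overline\rho$.
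This version does not use $\alpha,\gamma,\kappa$.
On the event of Lemma \ref{lem:uniform}, the program has a positive value for non-siblings.
For siblings it has value zero, attained only at $(t,t')$.
The same induction shows that the model is recovered exactly.
\end{proof}

The slates need not be uniform.
Suppose that each item is included independently, with its own probability in $[q,1-q]$.
The pairing argument after \eqref{eq:flip} then gives Lemma \ref{lem:small} with $q^3$ in place of $1/8$.
Taking $\nu=q^3/2$ in Theorem \ref{thm:net}, we obtain Theorem \ref{thm:learn} with $m=O(q^{-3}\log(1/q)\log(n/\delta))$ and with $N$ as defined above.

%---------------------------------------------------------------
\section{Conclusion}\label{sc5}

We have shown that $\Theta(\log n)$ slates are necessary and sufficient to learn a nested logit model with an unknown tree, whatever its depth.
A fixed design achieves this for almost all parameters on every tree, and cannot do so for all parameters.
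A random design achieves it for each model with high probability, with polynomial sample size and running time.

Several questions remain open.
\begin{enumerate}[label=(\roman*),itemsep=3pt]
\item Can choices from all slates be predicted from $O(\log n)$ slates with a polynomial sample size that does not depend on $\gamma$? The exact tree would then no longer be required.
\item What is the optimal dependence of the sample size on $\alpha$ and $\kappa$? We do not claim that the exponents in Theorem \ref{thm:learn} are sharp.
\item Do logarithmically many slates suffice when nests may overlap, as in the cross-nested logit?
\end{enumerate}

\end{document}
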